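# Spurious Resonances in Likelihood-Tuned $H_\infty$ Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devonport, Seiler and Arcak identify transfer functions with an $H_\infty$ Gaussian process prior that has a stationary part and a resonant part, tuned by marginal likelihood. We show that this procedure can diverge in the $H_\infty$ norm under a correctly specified model. Suppose that the true system is zero or is drawn from the stationary part, and is observed at $n$ equally spaced frequencies in white Gaussian noise of known variance $\sigma^2$. Then the tuned model contains a false resonance, and its $H_\infty$ error divided by $\sigma\sqrt{\log n}$ has an explicit limit law with infinite mean. In the same setting, a floor $\delta_n\le n^{-\gamma}$ on the damping, with $\gamma>0$ fixed, restores consistency exactly when $n\delta_n/\log n\to\infty$.

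## 1 Introduction

Gaussian process priors are a standard tool for identifying linear systems in the time domain (Pillonetto and De Nicolao, 2010) and in the frequency domain (Lataire and Chen, 2016). Devonport, Seiler and Arcak (2022, 2023) propose priors whose realizations lie in $H_\infty$, so that a learned model can also serve as an uncertainty description for robust control. Their main regression model adds a stationary *geometric* process to a resonant *cozine* process. They select its five hyperparameters by maximum marginal likelihood. They regard this as an approximation to a hierarchical model, in which the resonance can fade when the data do not support it.

For use in robust control, their method needs an error guarantee in the $H_\infty$ norm. Existing theory does not supply one. Analyses of likelihood tuning in identification concern mean-square error or models of fixed order (Pillonetto and Chiuso, 2015; Mu et al., 2018). Rousseau and Szabó (2017) prove contraction in testing distances such as $L_2$ and Hellinger distance. Likelihood tuning is also known to be fragile in other settings (Petrone et al., 2014; Karvonen and Oates, 2023; Johnson et al., 2026).

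We prove that no such guarantee holds, and we determine the size of the failure. Let the true system $g$ be zero or a draw from the geometric process, observed at the $n$th roots of unity in white Gaussian noise of known variance $\sigma^2$. The root-mean-square error of the tuned estimate $\hat g$ is at most $n^{-1/2}$ times a power of $\log n$. Nevertheless (Theorem 7),

$$\frac{\|\hat g-g\|_\infty}{\sigma\sqrt{\log n}}\ \Longrightarrow\ \sqrt{\frac{2(\cosh\Delta-\cos\Phi)}{\Delta\sinh\Delta}},\qquad \mathbb P(\Delta>x)=1+\frac1x-\coth x,$$

where $\Phi$ is an independent uniform angle. In this setting we also show the following.

- Among damping floors $\delta_n\le n^{-\gamma}$, exactly those with $n\delta_n/\log n\to\infty$ give consistency (Theorem 7).
- Without a floor, the tuned posterior gives vanishing probability to every fixed gain bound (Corollary 8).
- Without a floor, a likelihood penalty $\ell_n$ on the resonance gives consistency exactly when $\ell_n-\log n\to\infty$ (Corollary 9).
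- The hierarchical posterior is consistent when the hyperprior has a positive density and the true hyperparameters have a density (Proposition 10).

The closest earlier work concerns undamped sinusoids in noise. It includes the maximum of the periodogram (An et al., 1983; Turkman and Walker, 1984) and logarithmic penalties for selecting the number of sinusoids (Quinn, 1989; Nadler and Kontorovich, 2011). Likelihood ratios are also known to diverge when a parameter is unidentified (Hartigan, 1985). These results describe the height of a likelihood maximum. The $H_\infty$ error depends on its location, since a given likelihood gain can come from a low, broad peak or a tall, narrow one. We find the limit law of the fitted pole while the infinite-dimensional stationary part is tuned at the same time.

Section 3 defines the model and the estimator. Section 4 locates the likelihood maximum. Section 5 derives the error law and its consequences.

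## 2 Notation

The imaginary unit is $j$. For transfer functions, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum and root-mean-square norms on the unit circle. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$ and of the tuned hyperparameters, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The letter $c$ denotes a positive constant that may change. "With high probability" means with probability tending to one, and $\Rightarrow$ denotes convergence in distribution.

## 3 Preliminaries

### 3.1 The Model and the Tuned Estimator

The geometric and cozine processes of Devonport et al. (2022) are

$$f_g(z)=\sum_{t\ge0}\alpha^{t/2}w_tz^{-t},\qquad f_c(z)=\sum_{t\ge0}e^{-st}(w'\cos\omega t+w''\sin\omega t)z^{-t},$$

with independent standard normal coefficients. We call $p=e^{-s+j\omega}$ the *pole* and $s$ its *damping*. The prior is $f=\sigma_gf_g+\sigma_cf_c$, with Hermitian covariance $k_\theta$ and hyperparameters

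$$\theta=(\sigma_g,\alpha,\sigma_c,s,\omega)\in[0,\infty)\times(0,1)\times[0,\infty)\times(0,\infty)\times[0,\pi].$$

At the points $z_i=e^{2\pi ji/n}$, $0\le i<n$, we observe

$$y_i=g(z_i)+\frac{\sigma}{\sqrt n}\sum_{t<n}e_tz_i^{-t},\qquad e_t\ \text{i.i.d. }\mathcal N(0,1).$$

This is the empirical transfer function estimate from one steady-state period of a real input with unit power and flat spectrum, under white output noise. The errors have variance $\sigma^2>0$ and are independent apart from conjugate symmetry.

Put $K_{yy}=(k_\theta(z_i,z_l))_{i,l}+\sigma^2I$. Up to an additive constant in $L$, the log marginal likelihood and the estimator are

$$L(\theta)=-\tfrac12\big(y^HK_{yy}^{-1}y+\log\det K_{yy}\big),\qquad \hat g_\theta(z)=\big(k_\theta(z,z_i)\big)_i\,K_{yy}^{-1}y.$$

The data contain their own conjugates. Hence $L$ is the exact log likelihood, and the strictly linear estimator $\hat g_\theta$ is the exact posterior mean.

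**Definition 1.** Given a *damping floor* $\delta_n\ge0$, a *tuned estimate* is $\hat g=\hat g_{\hat\theta}$, where $\hat\theta$ is any measurable choice with $\hat s>\delta_n$ and $L(\hat\theta)\ge\sup_{s>\delta_n}L-o(1)$. The original procedure has $\delta_n=0$.

**Standing assumptions.** The true system is $g=\sigma_0f_g$ with $\alpha=\alpha_0$, independent of the noise. Here $\sigma_0\ge0$ and $\alpha_0\in(0,1)$ are fixed. Probabilities refer to both $g$ and the noise. We assume $0\le\delta_n\le n^{-\gamma}$ for a fixed $\gamma\in(0,1)$.

After passing to a subsequence, one of two regimes holds. We define a scale $N$, an endpoint $x_0$ and a function $V$ in each:

- **(I)** If $n\delta_n\to x_0<\infty$, put $N=n$ and $V(x)=\frac1{4x^2}-\frac1{4\sinh^2x}$, with $V(0)=\frac1{12}$.
- **(II)** If $n\delta_n\to\infty$, put $N=1/\delta_n$, $x_0=1$ and $V(x)=\frac1{4x^2}$.

In both regimes $n^\gamma\le N\le n$ for large $n$.

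### 3.2 The Likelihood in the Time Domain

Let $h_t$ be the impulse response of $g$. The normalized inverse Fourier transform of the data is

$$X_t=\frac1{\sigma\sqrt n}\sum_iy_iz_i^t=\frac{\sqrt n}\sigma\sum_{l\ge0}h_{t+ln}+e_t,\qquad 0\le t<n.$$

Define

$$S=\sum_{t<n}e^{-2st},\qquad v_p=S^{-1/2}(p^t)_{t<n},\qquad U_p=\sqrt2\,[\operatorname{Re}v_p\ \ \operatorname{Im}v_p].$$

Under $\theta$, the covariance of $X$ is $C_\theta=I+D+\tau U_pU_p^T$, where

$$D=\operatorname{diag}(d_t),\quad d_t=\lambda\alpha^t,\quad \lambda=\frac{n\sigma_g^2}{\sigma^2(1-\alpha^n)},\quad \tau=\frac{nS\sigma_c^2}{2\sigma^2|1-p^n|^2}.$$

Tuning therefore minimizes

$$J(\theta)=X^TC_\theta^{-1}X+\log\det C_\theta$$

over $(\lambda,\alpha,\tau,p)$. The true parameter $\theta_0$ has $\tau=0$ and diagonal entries $d_t^0\lesssim n\alpha_0^t$. Thus $X_t=\sqrt{1+d_t^0}\,\xi_t$ with $\xi\sim\mathcal N(0,I)$. Fix $m\asymp\log n$ such that $d_t^0\le n^{-6}$ for $t\ge m$, and put

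$$r_t=\frac{d_t}{1+d_t},\qquad \kappa_t=\frac{1+d_t^0}{1+d_t},\qquad W(p)=v_p^T\xi,\qquad T(p)=|W(p)|^2.$$

For $-1/n\le s\le1$ and fixed $i$, summing geometric series gives

$$S\asymp\min(n,1/|s|),\qquad \sum_tt^i|v_p(t)|^2\lesssim S^i,\qquad \|U_p^TU_p-I\|=|v_p^Tv_p|\lesssim\frac1{S\sin\omega}.\tag{1}$$

## 4 Locating the Likelihood Maximum

We first show that tuning reduces to maximizing $T$, and then find where $T$ is largest.

For estimates that are uniform in the hyperparameters, we count sign patterns. Any $M\ge10$ real polynomials of degree at most $d$ in ten variables take at most $(CdM)^{10}$ sign patterns in $\{-,0,+\}^M$, with $C$ absolute (Warren, 1968; Pollack and Roy, 1993). Call a deterministic family of vectors or matrices of dimension $k$ *algebraic* if its entries are ratios of polynomials of degree $O(k^2)$ in at most ten real parameters, with a common positive denominator.

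**Lemma 2.** *There are absolute constants $C_0,C_1$ such that the following hold for large $k$.*

*(a) An algebraic family of real $k\times k$ matrices of norm at most one contains a $k^{-6}$-net, in operator norm, of size at most $k^{C_0}$.*

*(b) For an algebraic family of vectors $w\in\mathbb C^k$ and $\xi\sim\mathcal N(0,I_k)$, with probability $1-O(k^{-2})$ every member satisfies $|w^T\xi|\le C_1\|w\|\sqrt{\log k}$.*

**Proof.** Compare each entry with each multiple of $k^{-7}$ in $[-1,1]$. These comparisons are signs of $O(k^9)$ polynomials. Matrices with the same sign pattern differ by at most $k^{-6}$ in norm, which proves (a).

For (b), treat real and imaginary parts separately and apply (a) to $ww^T/\|w\|^2$. Use the Gaussian tail bound on the net, and the bound $\|\xi\|^2\le k^2$ for the approximation error. ∎

The inequality in (b) is homogeneous, so it also holds for scalar multiples of the members, such as $v_p$.

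**Definition 3.** The pair $(\lambda,\alpha)$ is *$K$-tame* if

$$\max_t\kappa_t\le K,\qquad \|r\|^2\le K\log n,\qquad \lambda\le n^K,$$

and, when $\sigma_0>0$, also $|\alpha-\alpha_0|\le K/\log n$.

The next proof uses the familiar Hellinger bound for likelihood ratios (see Wong and Shen, 1995).

**Lemma 4.** *There is a constant $K$ such that, with high probability, every $\theta$ with $J(\theta)\le J(\theta_0)+1$ has $K$-tame $(\lambda,\alpha)$.*

**Proof.** The family $C_\theta^{-1}$ is algebraic in $(\lambda,\alpha,\tau/S,\operatorname{Re}p,\operatorname{Im}p)$. Take its net from Lemma 2(a), and add $n^{-4}I$ to each element. For a resulting matrix $A$, put $J_A=X^TAX-\log\det A$. Let $\nu_i$ be the eigenvalues of $C_{\theta_0}^{1/2}AC_{\theta_0}^{1/2}$. A Gaussian integral gives

$$\mathbb E\,e^{-(J_A-J(\theta_0))/4}=\prod_i\cosh(\tfrac12\log\nu_i)^{-1/2}.$$

By Markov's inequality and a union bound, with high probability all these matrices satisfy

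$$J_A-J(\theta_0)\ge2\sum_i\log\cosh(\tfrac12\log\nu_i)-4(C_0+1)\log n.$$

Also $\|X\|^2\le n^2$ with high probability.

Given $\theta$, choose $A$ with $\frac12n^{-4}I\preceq A-C_\theta^{-1}\preceq2n^{-4}I$. Since $\|C_\theta\|\ge\lambda$, we have $J(\theta)\ge J_A-1+\log(1+\lambda/(2n^4))$. If $J(\theta)\le J(\theta_0)+1$, it follows that

$$\sum_i\log\cosh(\tfrac12\log\nu_i)+\log\Big(1+\frac\lambda{2n^4}\Big)\lesssim\log n.\tag{2}$$

This gives the bound on $\lambda$.

The matrix with eigenvalues $\nu_i$ differs from $\operatorname{diag}(\kappa_t)$ by a matrix of rank at most two plus a matrix of norm $O(n^{-3})$. The function $\psi(x)=\min\{1,(x-1)^2\}$ is Lipschitz, has bounded variation, and satisfies $\psi(x)\lesssim\log\cosh(\frac12\log x)$. Eigenvalue interlacing and (2) therefore give $\sum_t\psi(\kappa_t)\lesssim\log n$. For $t\ge m$ we have $\psi(\kappa_t)=r_t^2+O(n^{-6})$, so $\|r\|^2\lesssim\log n$.

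If $\sigma_0=0$, then $\kappa_t\le1$ and we are done. Otherwise choose an integer $t_*\asymp\log n$ with $d_t^0\ge\sqrt n$ for $t\le3t_*$. For a large constant $B$, interlacing and (2) show that fewer than $t_*$ indices have $\kappa_t\notin[1/B,B]$. Hence $d_t\asymp d_t^0$ at some point of $[0,t_*]$ and at some point of $[2t_*,3t_*]$. Since $\log(d_t/d_t^0)$ is affine in $t$, its intercept is $O(1)$ and its slope is $O(1/\log n)$. This bounds $|\alpha-\alpha_0|$, and bounds $\kappa_t$ for $t<m$. For $t\ge m$ we have $\kappa_t\le2$. ∎

From now on "tame" refers to this $K$. Let $G(\theta)$ be the decrease in $J$ obtained by adding the cozine term, with $(\lambda,\alpha)$ held fixed. The matrix inversion lemma gives

$$G=\tau\,b^T(I+\tau M)^{-1}b-\log\det(I+\tau M),\tag{3}$$

where $M=U_p^T(I+D)^{-1}U_p$ and $b=U_p^T(I+D)^{-1}X$. The next lemma says that modes with few oscillations gain little, and that the others decouple from the stationary part.

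**Lemma 5.** *There is $\eta\in(0,\frac12)$ such that, with high probability, the following hold for all $\theta$ with tame $(\lambda,\alpha)$.*

*(a) If $S\sin\omega\le N^\eta$, then $G\le\log N$.*

*(b) If $S\sin\omega>N^\eta$, then $M=I+O(n^{-c})$, $b=U_p^T\xi+O(n^{-c})$, and*

$$\tfrac12G=\frac{\tau}{1+\tau}T(p)-\log(1+\tau)+o(1),\tag{4}$$

*with uniform error terms.*

**Proof.** By (3),

$$G\le\sup_{0\ne w\in\operatorname{range}U_p}\frac{\big(w^T(I+D)^{-1}X\big)^2}{w^T(I+D)^{-1}w}.\tag{5}$$

*Short modes.* Suppose $S\le N^\eta$, so that $s\gtrsim N^{-\eta}$. Put $k=\lceil N^{2\eta}\rceil$. The second-order recurrence satisfied by $w$ gives $|w_t|\le te^{-s(t-1)}(|w_0|+|w_1|)$ for $t\ge1$. The denominator in (5) is at least $(w_0^2+w_1^2)/(1+n^K)$. Thus the terms with $t\ge k$ in the numerator contribute less than any power of $1/n$ to the quotient.

The remaining sum is $\sum_{t<k}w_t\sqrt{1+d_t^0}\,\xi_t/(1+d_t)$. Its coefficient vector is algebraic, and its squared norm is at most $K$ times the denominator. Lemma 2(b) in dimension $k$ gives $G\le3KC_1^2\eta\log N$.

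*Long modes.* Suppose $S>N^\eta$, and let $w\in\operatorname{range}U_p$ be a unit vector. We have

$$w_t=2e^{sh}\cos(h\omega)\,w_{t+h}-e^{2sh}w_{t+2h}.$$

Square this identity and average over $1\le|h|\le S/5$, choosing the sign of $h$ so that the indices stay in range. Since $sS\lesssim1$, we obtain

$$\max_t|w_t|\lesssim S^{-1/2}.\tag{6}$$

The numbers $\sqrt{1+d_t^0}/(1+d_t)-1$ are bounded for $t<m$, and equal $-r_t+O(n^{-6})$ for $t\ge m$. Their Euclidean norm is therefore $O(\sqrt{\log n})$. By (6), Lemma 2(b) and Cauchy–Schwarz,

$$|w^T(I+D)^{-1}X-w^T\xi|\lesssim\frac{\log n}{\sqrt S},\qquad |w^T(I+D)^{-1}w-1|=\sum_tr_tw_t^2\lesssim\sqrt{\frac{\log n}S}.\tag{7}$$

Lemma 2(b) also gives $|w^T\xi|\lesssim\sqrt{\log n}$. Since $\|U_p^T\xi\|^2=2T(p)$, part (b) follows from (1), (3) and (7).

*Long modes with few oscillations.* It remains to treat $S>N^\eta\ge S\sin\omega$. By (5) and (7), it suffices to bound $(w^T\xi)^2$. Changing the signs of alternate coordinates reduces the problem to $\omega\le\pi/2$.

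Choose a power of two $S_0$ with $S_0\le S<2S_0$. Put $x=sS_0$ and $y=\omega S_0$, and write

$$w_t=S_0^{-1/2}e^{-xt/S_0}\Big(A_1\cos\frac{yt}{S_0}+A_2\frac{\sin(yt/S_0)}y\Big),$$

with $A_2=0$ if $\omega=0$. Apply (6) at $t=0$ and at $t=\lceil\min(S/2,1/\omega)\rceil$. This gives $|A_1|\lesssim1$ and $|A_2|\lesssim N^\eta$.

For fixed $S_0$, the four parameters thus range over a box with sides $O(N^\eta)$. By (1), the map from this box to $w$ has Lipschitz constant $O(N^\eta)$. Taking all $S_0$ together, these unit vectors have $\varepsilon$-covering number $O((N^{2\eta}/\varepsilon)^4\log n)$. Dudley's entropy bound and Gaussian concentration (Adler and Taylor, 2007) give $\sup(w^T\xi)^2\le C\eta\log N$ with high probability, with $C$ absolute. Choosing $\eta$ small proves (a). ∎

Fix this $\eta$, and define

$$\mathcal R=\{p:\ s>\delta_n,\ 0<\omega<\pi,\ S\sin\omega>N^\eta\},\qquad u=\log N+\log\log N.$$

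Let $\chi(x,\varphi)$ be bounded, Lipschitz and $2\pi$-periodic in $\varphi$. Put

$$T^*(\chi)=\sup_{p\in\mathcal R}\big(T(p)+\chi(Ns,N\omega)\big),\qquad \mathcal I(\chi)=\frac1{2\pi}\int_{x_0}^\infty\!\int_0^{2\pi}e^{\chi(x,\varphi)}V(x)\,d\varphi\,dx.$$

**Proposition 6.** *For every such $\chi$ and every real $y$,*

$$\mathbb P\big(T^*(\chi)\le u+y\big)\to\exp\big(-e^{-y}\mathcal I(\chi)\big).\tag{8}$$

*If random poles $p_n\in\mathcal R$ satisfy $T(p_n)\ge T^*(0)-o_P(1)$, then*

$$(Ns_n,\ N\omega_n\bmod2\pi)\Rightarrow(\Delta,\Phi).$$

*Here $\Delta$ has density proportional to $V$ on $(x_0,\infty)$, and $\Phi$ is uniform and independent of $\Delta$.*

The second step of the proof divides by the area of an excursion set. This device comes from Aldous (1989) and Siegmund and Yakir (2000).

**Proof.** Constants can be absorbed into $\chi$, so take $y=0$.

*Step 1: discarding small regions.* By (1), on and near $\mathcal R$ the variable $T(p)$ is a standard exponential variable up to a factor $1+O(N^{-\eta})$. Hence

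$$\mathbb P(T(p)>h)=(1+o(1))e^{-h},\qquad 0\le h\le2u.\tag{9}$$

Apply Lemma 2(b) to the vectors $(t^ip^t)_t$ for $i=0,1,2$. On an event $\mathcal G$ of probability $1-O(n^{-2})$, we get $T\lesssim u$, and the Hessian of $T$ in $(s,\omega)$ is $O(S^2u)$, for $-1/n\le s\le1$. On $\mathcal G$, each $p\in\mathcal R$ is therefore the center of a half-disk of radius $c/(S\sqrt u)$ on which $T\ge T(p)-\frac12$. It is the half on which the linear Taylor term is nonnegative.

This half-disk has measure $\gtrsim1/u$ under $d\mu=S^2\,ds\,d\omega$. For $A\subset\mathcal R$, let $A^+$ be the union of the corresponding full disks. Markov's inequality and (9) give

$$\mathbb P\Big(\sup_A(T+\chi)>u\Big)\lesssim\frac{\mu(A^+)}N+n^{-2}.\tag{10}$$

Fix a large $B$. By (1) and (10), discarding the poles with $s>B/N$ or $\omega\notin[1/B,\pi-1/B]$ changes the probability in (8) by $O(1/B)+o(1)$. Constants may now depend on $B$. Divide the remaining frequency range into blocks of width $u^4/N$, separated by gaps of width $3u^3/N$. Discarding the gaps and any incomplete block costs $o(1)$, again by (10).

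*Step 2: one block.* Use coordinates $q=(x,\varphi)=(Ns,N\omega)$. Let $Q$ be a block and $Q^+$ its $u^{-1/2}$-neighborhood. Put $E=\{\sup_Q(T+\chi)>u\}$, and let $\mathcal A$ be the area of $\{q\in Q^+:T+\chi>u-1\}$. On $E\cap\mathcal G$ we have $\mathcal A\gtrsim1/u$. Fubini's theorem gives

$$\mathbb P(E\cap\mathcal G)=\int_{Q^+}\mathbb E\Big[\frac{\mathbf 1_{E\cap\mathcal G}}{\mathcal A}\,\mathbf 1\{T(q)+\chi(q)>u-1\}\Big]dq.\tag{11}$$

The integrand is $O(ue^{-u})$. We may therefore ignore the points within $u^{-1/4}$ of the boundary of $Q$, which make up a vanishing fraction of the area.

Fix one of the other points $q$, and condition on $T(q)+\chi(q)>u-1$. All estimates below are uniform in $q$ and $Q$. By (9), $\mathcal G$ still has probability $1-o(1)$, and the overshoot $Y=T(q)+\chi(q)-(u-1)$ is asymptotically standard exponential.

Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\operatorname{range}U_q$. It is independent of $W(q)$. Since $v_{q'}^Tv_q=O(1/N)$ on $Q^+$,

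$$W(q')=\rho(q')W(q)+W^\perp(q')+O(|W(q)|/N),$$

where $\rho(q')=v_{q'}^T\bar v_q$ and $W^\perp(q')=v_{q'}^T\xi^\perp$.

The field $W^\perp$ vanishes at $q$, and its derivatives of any fixed order have bounded variance. Sobolev's inequality on $O(u^4)$ squares bounds the fiftieth moment of its $C^2(Q^+)$ norm by $O(u^4)$. This norm is thus at most $u^{1/10}$ with high probability.

Put $\zeta=-(x'-x)+j(\varphi'-\varphi)$, so that $v_{q'}(t)$ is proportional to $v_q(t)e^{\zeta t/N}$. Let $\bar t$ and $V_n$ be the mean and variance of $t/N$ under the weights $|v_q(t)|^2$. These weights converge to the density proportional to $e^{-2xt}$ on $[0,1]$ in regime (I), and on $[0,\infty)$ in regime (II). Its variance is $V(x)$, and $V_n\to V(x)$. We have

$$|\rho|^2=1-V_n|\zeta|^2+O(|\zeta|^3),\qquad |\rho|\le1-c\min(1,|\zeta|^2).$$

The first relation is Taylor's formula, and it gives the second for small $\zeta$. For large $\zeta$, a geometric sum gives $|\rho|\lesssim1/|\varphi'-\varphi|$. In between, $\rho$ converges uniformly to the correlation of two nonproportional exponentials, which has modulus less than one.

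These estimates show that $T(q')\le u-cu^{1/4}$ whenever $|\zeta|\ge u^{-3/8}$, with high probability. For smaller $\zeta$, the linear part of $W^\perp$ is $\zeta\sqrt{V_n}\,W_1$, where

$$W_1=\tilde v^T\xi^\perp,\qquad \tilde v(t)=v_q(t)\,(t/N-\bar t)/\sqrt{V_n}.$$

The unit vector $\tilde v$ satisfies $\tilde v^T\bar v_q=0$. Summation by parts shows that $\tilde v^Tv_q$ and $\tilde v^T\tilde v$ are $O(1/N)$. Thus $W_1$ is asymptotically standard complex normal, and it is independent of $Y$. Uniformly for $|\zeta|\le u^{-3/8}$, Taylor's formula now gives

$$T(q')+\chi(q')=u-1+\Gamma-\big|\sqrt{V_n}\,\overline{W(q)}\,\zeta-\overline{W_1}\big|^2+o_P(1),\qquad \Gamma=Y+|W_1|^2.$$

The limiting density of $\Gamma$ is $he^{-h}$. The event $E$ agrees with $\{\Gamma>1\}$ up to probability $o(1)$, and $uV(x)\mathcal A=\pi\Gamma+o_P(1)$. By bounded convergence and (9), the integrand in (11) is asymptotic to

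$$e^{1-u+\chi(q)}\,\frac{uV(x)}\pi\int_1^\infty e^{-h}dh=(1+o(1))\frac{e^{\chi(q)}V(x)}{\pi N}.$$

Consequently

$$\mathbb P(E)=\frac{1+o(1)}{\pi N}\int_Qe^{\chi}V\,dq.\tag{12}$$

*Step 3: independence of blocks.* Put $\hat\xi_i=n^{-1/2}\sum_t\xi_tz_i^t$. Then

$$W(p)=\sum_i\frac{1-p^n}{\sqrt{nS}\,(1-p/z_i)}\,\hat\xi_i,$$

and the variables $\hat\xi_i$ with $0<i<n/2$ are independent. On each block, keep only the terms for which $\arg z_i$ lies within $u^3/N$ of the block's frequency interval. The truncated fields on different blocks are independent.

The omitted coefficients have squared norm $O(u^{-3})$. The omitted part is obtained by applying a fixed projection to $v_p$, so Lemma 2(b) applies to it. With probability $1-O(n^{-2})$ for each block, truncation changes $W$ by $O(1/u)$ and $T$ by $O(u^{-1/2})$.

Applying (12) with $\chi\pm\varepsilon$ shows that (12) also holds for the truncated fields. The block probabilities tend uniformly to zero. Their sum tends to

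$$\Big(1-\frac2{\pi B}\Big)\frac1{2\pi}\int_{x_0}^B\!\int_0^{2\pi}e^\chi V\,d\varphi\,dx.$$

Independence, followed by $B\to\infty$, proves (8).

*Step 4: the location.* The difference $T^*(\varepsilon\chi)-T^*(0)$ is bounded. By (8), its two terms, centered by $u$, have Gumbel limits whose means differ by $\log(\mathcal I(\varepsilon\chi)/\mathcal I(0))$. Passing to jointly convergent subsequences shows that the expectation of the difference tends to this number.

The difference is at least $\varepsilon\chi(Ns_n,N\omega_n)-o_P(1)$. Hence

$$\limsup_n\ \varepsilon\,\mathbb E\chi(Ns_n,N\omega_n)\le\log\mathbb E\,e^{\varepsilon\chi(\Delta,\Phi)}.$$

Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from each side. This gives $\mathbb E\chi(Ns_n,N\omega_n)\to\mathbb E\chi(\Delta,\Phi)$. ∎

## 5 Tuned Regression in the $H_\infty$ Norm

We can now convert the location of the pole into the error of the estimate. Put $\Psi(x)=1+1/x-\coth x$, with $\Psi(0)=1$.

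**Theorem 7.** *Under the standing assumptions, every tuned estimate satisfies $\|\hat g-g\|_2=O_P(n^{-1/2}\log^2n)$. Its $H_\infty$ error behaves as follows.*

*(a) If $n\delta_n\to x_0<\infty$, and in particular if $\delta_n=0$, then*

$$\frac{\|\hat g-g\|_\infty}{\sigma\sqrt{\log n}}\Rightarrow Z=\sqrt{\frac{2(\cosh\Delta-\cos\Phi)}{\Delta\sinh\Delta}}.$$

*Here $\mathbb P(\Delta>x)=\Psi(x)/\Psi(x_0)$ for $x\ge x_0$, and $\Phi$ is an independent uniform angle.*

*(b) If $n\delta_n\to\infty$, then*

$$\frac{n\delta_n}{2\sigma^2\log(1/\delta_n)}\,\|\hat g-g\|_\infty^2\Rightarrow\operatorname{Uniform}(0,1).$$

*Consequently, $\|\hat g-g\|_\infty\to0$ in probability if and only if $n\delta_n/\log n\to\infty$.*

**Proof.** *The tuned parameters.* By Lemma 4, $(\hat\lambda,\hat\alpha)$ is tame with high probability. With this pair fixed, $(\hat\tau,\hat p)$ maximizes $G$ up to $o(1)$.

For $T>1$, the main term of (4) has maximum $T-1-\log T$, attained at $\tau=T-1$. For $T\le1$ its maximum is zero. By (8), the best pole in $\mathcal R$ gives $G=2\log N+O_P(1)$. Lemma 5(a) therefore excludes all other poles, and (4) yields

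$$\hat p\in\mathcal R,\qquad T(\hat p)=T^*(0)-o_P(1),\qquad \hat\tau=(1+o_P(1))\log N.$$

Thus Proposition 6 applies to $\hat p$. We omit the hats on the hyperparameters from here on.

*The resonant part.* Write the cozine contribution to $X$ as $U_p\beta$, with prior $\beta\sim\mathcal N(0,\tau I_2)$. Its posterior covariance is $(\tau^{-1}I+M)^{-1}$, and its posterior mean is $\hat\beta=(\tau^{-1}I+M)^{-1}b$. Lemma 5(b) gives $\|\hat\beta\|^2=(2+o_P(1))\log N$.

Undoing the aliasing, the transfer function corresponding to $\beta$ is

$$F_c(\beta;z)=\frac{A}{1-pz^{-1}}+\frac{\bar A}{1-\bar pz^{-1}},\qquad A=\frac{\sigma(\beta_1-j\beta_2)(1-p^n)}{\sqrt{2nS}}.$$

At each point of the circle, one of the two denominators has modulus $\gtrsim\sin\omega$. On $\mathcal R$ we have $s/\sin\omega\to0$ uniformly. It follows that

$$\|F_c(\beta;\cdot)\|_\infty=(1+o(1))\frac{\sigma\|\beta\|\,|1-p^n|}{s\sqrt{2nS}},\qquad \|F_c(\beta;\cdot)\|_2\lesssim\frac{\|\beta\|}{\sqrt{nsS}}.\tag{13}$$

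By Proposition 6, $1/(sS)=O_P(1)$. So the second norm at $\hat\beta$ is $O_P(\sqrt{\log n/n})$.

*The stationary part.* Given the data and $\beta$, the posterior mean of the geometric component is

$$F_g(\beta;z)=\frac{\sigma\,\Omega(z)}{\sqrt n}\sum_{t<n}r_t(X-U_p\beta)_tz^{-t},\qquad \Omega(z)=\frac{1-\alpha^n}{1-\alpha^nz^{-n}}.\tag{14}$$

Thus $\hat g=F_g(\hat\beta;\cdot)+F_c(\hat\beta;\cdot)$. The polynomial $\sigma n^{-1/2}\sum_{t<n}(X_t-e_t)z^{-t}$ is exponentially close to $g$. The sum in (14), at $\hat\beta$, differs from $\sum_{t<n}(X_t-e_t)z^{-t}$ by

$$\sum_{t<n}\big(e_t-(1-r_t)X_t\big)z^{-t}-\sum_{t<n}r_t(U_p\hat\beta)_tz^{-t}.$$

With high probability, the following bounds hold uniformly on the circle.

- The second sum is at most $\|r\|\,\|U_p\hat\beta\|\lesssim\log n$.
- In the first sum, each term with $t<m$ is $O(\sqrt{\log n})$, by tameness.
- Its terms with $t\ge m$ equal $r_t\xi_tz^{-t}+O(n^{-2})$. Their sum is $O(\log n)$ by Lemma 2(b).

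We always have $|\Omega|\le1$ on the circle, which suffices when $g=0$. When $\sigma_0>0$, tameness makes $\Omega-1$ exponentially small. In both cases,

$$\|F_g(\hat\beta;\cdot)-g\|_\infty=O_P(n^{-1/2}\log^2n).\tag{15}$$

This proves the root-mean-square bound.

*The limit laws.* By Proposition 6, the first norm in (13) at $\hat\beta$ has order $\sqrt{N\log N/n}$ in probability. It dominates (15), so

$$\|\hat g-g\|_\infty^2=(1+o_P(1))\,\sigma^2\log N\ \frac{|1-p^n|^2}{s^2nS}.$$

In regime (I), we have jointly

$$ns\Rightarrow\Delta,\qquad p^n\Rightarrow e^{-\Delta+j\Phi},\qquad S/n\Rightarrow\frac{1-e^{-2\Delta}}{2\Delta}.$$

Since $\int_x^\infty V=\Psi(x)/4$, substitution gives (a).

In regime (II), $p^n\to0$ and $2sS\to1$ in probability, while $\delta_n/s\Rightarrow1/\Delta$. This last variable is uniform on $(0,1)$, which gives (b). The consistency criterion follows by passing to subsequences, because $\log(1/\delta_n)\asymp\log n$ in regime (II). ∎

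**Remark.** For $\delta_n=0$, the density of $\Delta$ at zero is $1/3$, and $Z=2|\sin(\Phi/2)|/\Delta+O(1)$. Hence $\mathbb P(Z>z)\sim4/(3\pi z)$, and $Z$ has infinite mean. For comparison, the largest error in the raw samples is $(1+o_P(1))\sigma\sqrt{\log n}$. The peak error of the regression exceeds any given multiple of this with positive limiting probability.

**Remark.** For $\delta_n=0$, the law of $\Delta$ is also the limiting law of $-n\log|z|$ for the zeros inside the unit disk of a polynomial with independent standard normal coefficients (Shepp and Vanderbei, 1995). The false pole thus lies at the same scaled distance from the circle, in distribution, as a zero of pure noise.

### 5.1 Confidence Bounds, Penalties and Hierarchical Priors

A large error would matter less if the model reported a correspondingly large uncertainty. The tuned model does not.

**Corollary 8.** *Under the standing assumptions with $\delta_n=0$, the tuned posterior variance of $f(z)$ is $O_P(1)$, uniformly on the unit circle. With high probability, a band of any fixed number of posterior standard deviations therefore misses $g$ at some frequency. For each fixed $R$, the tuned posterior probability of $\{\|f\|_\infty\le R\}$ tends to zero in probability.*

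**Proof.** Given the data and $\beta$, the variance of $f(z)$ is

$$\frac{\sigma^2}n\sum_t\big(d_t-|\Omega(z)|^2r_td_t\big)=\frac{\sigma^2}n\sum_tr_t\big(1+(1-|\Omega(z)|^2)d_t\big).$$

We have $1-|\Omega|^2\le4\alpha^n$ and $\alpha^nd_t\le d_{n-1}$. Since $r_t$ is nonincreasing, tameness gives $d_{n-1}\le1$ for large $n$. This variance is therefore at most $5\sigma^2\|r\|/\sqrt n=o(1)$.

By (13), (14) and Proposition 6, the conditional mean $F_g+F_c$ is Lipschitz in $\beta$ with constant $O_P(1)$, uniformly in $z$. The posterior covariance of $\beta$ is at most $2I$. The law of total variance proves the first claim. For the others, use Theorem 7(a) and Chebyshev's inequality at a frequency where $|\hat g-g|$ is largest. ∎

In particular, a probabilistic small-gain test with a fixed threshold fails with high probability, even when the true uncertainty is zero.

An alternative to a damping floor is to admit the resonance only when it improves the likelihood enough. Put $\Lambda_n=\sup L-\sup_{\sigma_c=0}L$. Given deterministic penalties $\ell_n$, use the tuned estimate if $\Lambda_n>\ell_n$, and otherwise tune the geometric model alone.

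**Corollary 9.** *Under the standing assumptions with $\delta_n=0$,*

$$\mathbb P(\Lambda_n\le\log n+y)\to\exp\big(-\tfrac14e^{-y-1}\big).$$

*The penalized estimate is $H_\infty$-consistent if and only if $\ell_n-\log n\to\infty$. In that case its error is $O_P(n^{-1/2}\log^2n)$.*

**Proof.** Near-maximizers for both suprema are tame by Lemma 4. The estimates of Lemma 5 are uniform over tame pairs, so

$$\Lambda_n=T^*(0)-1-\log T^*(0)+o_P(1).$$

The limit follows from (8), since $\mathcal I(0)=1/4$ and $\log T^*(0)=\log\log n+o_P(1)$. Thus the resonance is rejected with high probability exactly when $\ell_n-\log n\to\infty$. The geometric estimate satisfies (15), by the same proof with $\hat\beta=0$. The error of the full estimate tends to infinity in probability by Theorem 7(a). ∎

Finally, we compare tuning with the hierarchical model that it is meant to approximate. The argument is a version of Doob's (1949).

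**Proposition 10.** *Give $\theta$ a fixed hyperprior with a positive density. Let $(\sigma_0,\alpha_0)$ be drawn from any density on $(0,\infty)\times(0,1)$, and generate $g$ and the data as before. For every $\varepsilon>0$, the hierarchical posterior probability of $\{\|f-g\|_\infty>\varepsilon\}$ tends to zero in probability.*

**Proof.** First let $g$ be drawn from the hierarchical prior itself. Its impulse response is summable, so the estimator $\sigma n^{-1/2}\sum_{t<n^{1/4}}X_tz^{-t}$ converges to $g$ in $H_\infty$, in probability. A posterior draw has the same joint law with the data as $g$ does. The triangle inequality shows that its distance from $g$ tends to zero in probability. Hence the expected posterior mass outside the $\varepsilon$-ball, viewed as a function of $g$, tends to zero in prior measure.

This conclusion passes to any law for $g$ that is absolutely continuous with respect to the hierarchical prior. If $\sigma_g>0$ and $e^{-2s}<\alpha$, every cozine realization satisfies $\sum_th_t^2\alpha^{-t}<\infty$. By the Cameron–Martin theorem, adding the cozine component then gives a law equivalent to the geometric one. These cozine parameters have positive measure for each $\alpha$. By Fubini's theorem, a null set of the hierarchical prior is null for almost every geometric law. This is the required absolute continuity. ∎

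## 6 Conclusion

Every prior in the geometric–cozine family has stable realizations, but likelihood tuning within the family does not give $H_\infty$ consistency. For geometric systems sampled on an equally spaced grid, the error grows like $\sigma\sqrt{\log n}$ and the posterior does not reveal it. In this setting we found the exact thresholds for two remedies: a damping floor much larger than $\log n/n$, or a likelihood penalty that exceeds $\log n$ by an amount tending to infinity.

Our results do not cover a true system whose own resonance occupies the single cozine term, as in the first numerical example of Devonport et al. (2022). We expect a similar failure when a model has more resonant terms than the system needs, but we have not proved this. Unequally spaced frequencies also remain open.
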